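\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\proofend}{\hfill$\square$}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\mathrm e}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\vr}{\varrho}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{ex}[thm]{Example}

\title{D-optimal designs for joint estimation of trend and covariance parameters of complex Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complex Ornstein-Uhlenbeck (OU) process describes a damped rotation driven by noise, the classical example being the Chandler wobble of the Earth's pole. Equidistant observation times are known to be D-optimal when either the trend or the pair of covariance parameters is estimated. For all parameters together the same conclusion has been put forward on numerical evidence.

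We prove that a D-optimal design for the joint problem always exists, but that equidistance holds only up to a threshold. For each sample size $n\geq3$ there is a number $\vr_n\in(20,60)$ such that an equidistant design is optimal if and only if the ratio $\vr$ of frequency to damping is at most $\vr_n$. Beyond the threshold optimal designs mix short and long gaps. For large $\vr$ they use at most three gap lengths, a bound which is attained, and the D-efficiency of the best equidistant design is of exact order $\vr^{-1/4}$.

\medskip
\noindent{\em Key words:\/} Chandler wobble, complex Ornstein-Uhlenbeck process, D-optimality, equidistant design, exact design.
\end{abstract}

\section{Introduction}

Continuous time models in physics, geodesy or finance are mostly fitted to finitely many observations, and the timing of these observations determines how well the parameters can be estimated. The theory of optimal design chooses the times by optimizing a function of the Fisher information matrix (FIM). For D-optimality this function is the determinant (see e.g.\ Pukelsheim, 1993). With uncorrelated errors optimality can be checked by the equivalence theorem of Kiefer and Wolfowitz (1960). With correlated errors exact optimal designs are known for few models, particularly when the covariance parameters are unknown too.

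Here we study the complex Ornstein-Uhlenbeck (OU) process with a trend. Arat\'o, Kolmogorov and Sinay (1962) described the motion of the Earth's pole by
\begin{equation}\label{chandler}
Z(t)=m\e^{i2\pi t}+Y(t),
\end{equation}
where the first term is the annual motion and the complex OU process $Y$, with damping $\lambda$ and frequency $\omega$, is the Chandler wobble.

Designs for the real OU process were investigated by Kise\v l\'ak and Stehl\'\i k (2008) and by Zagoraiou and Baldi Antognini (2009). For OU sheets observed on monotonic sets, Baran and Stehl\'\i k (2015) found that no admissible design is optimal for all parameters. The closest earlier work is that of Baran, Sz\'ak-Kocsis and Stehl\'\i k (2018), who computed the FIM of the complex process. They proved that a D-optimal design exists and is equidistant for a constant trend $m$ alone, and also for the pair $(\lambda,\omega)$ alone. For $(m,\lambda,\omega)$ they obtained no theorem, but reported computations indicating the same two properties (Section 3.3 of the arXiv version, whose numbering we use). Later Sikolya and Baran (2018) considered prediction on a compact interval with known $\lambda$ and $\omega$. There the entropy criterion leads to equidistant designs, whereas the integrated mean square prediction error need not. To our knowledge the joint estimation problem has remained open.

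We settle both existence and equidistance for every sample size and all parameter values, in a model which covers a constant trend as well as \eqref{chandler}. An optimal design always exists, whereas equidistant designs are optimal exactly up to a critical ratio of frequency to damping (Theorem \ref{main}). For high frequencies we also find the form of the optimal designs and the loss caused by equidistant sampling (Theorem \ref{high}). The proofs are given in the Appendix.

\section{Complex Ornstein-Uhlenbeck process with a periodic trend}

Let
\begin{equation}\label{model}
Z(t)=m\e^{i\nu t}+Y(t),\qquad {\mathrm d}Y(t)=-(\lambda-i\omega)Y(t)\,{\mathrm d}t+\sigma\,{\mathrm d}\mathcal W(t),\qquad t\geq0,
\end{equation}
where $Y$ is stationary and the real and imaginary parts of $\mathcal W$ are independent standard Brownian motions. The parameters $m=m_1+im_2$, $\lambda>0$ and $\omega\in\mathbb R$ are unknown, and $\nu\in\mathbb R$ is given. As in Baran {\em et al.\/} (2018), the stationary variance $\sigma^2/(2\lambda)$ of each coordinate is known and normalized to one.

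For a design $0\leq t_1<\ldots<t_n$ with $n\geq3$ put
\[
\vr:=|\omega-\nu|/\lambda,\qquad N:=n-1,\qquad \delta:=1/N,\qquad d_j:=\lambda(t_{j+1}-t_j).
\]
We call $d_1,\ldots,d_N$ the {\em gaps\/} and identify the design with $\bd=(d_1,\ldots,d_N)\in(0,\infty)^N$. The equidistant design with gap $x$ is written as $x\one$. Define
\[
g(x):=\frac{\cosh x-\cos\vr x}{\sinh x},\qquad \psi(x):=\frac{x^2\e^{-x}}{\sinh x},\qquad \varphi(x):=\psi(x)\coth x,
\]
\[
Q:=1+\sum_{j=1}^Ng(d_j),\qquad \Phi:=\sum_{j=1}^N\varphi(d_j),\qquad \Psi:=\sum_{j=1}^N\psi(d_j).
\]
For $\nu=0$ the FIM on $(m_1,m_2,\lambda,\omega)$ is $\operatorname{diag}(Q,Q,\Phi/\lambda^2,\Psi/\lambda^2)$ (Baran {\em et al.}, 2018, Lemma 3.1, Theorem 3.4 and (3.11)). The formula holds for every $\nu$, because $\e^{-i\nu t}Z(t)$ is the sum of $m$ and a complex OU process of frequency $\omega-\nu$. Thus a design is (locally) D-optimal for all parameters, or briefly {\em optimal}, if it maximizes
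\begin{equation}\label{crit}
\D(\bd):=Q^2\,\Phi\,\Psi .
\end{equation}
The two earlier theorems quoted in the Introduction maximize the factors $Q^2$ and $\Phi\Psi$ separately.

\section{D-optimal designs}

\subsection{Existence and the critical frequency}

The candidate for the common gap of an optimal equidistant design is the root $d_e$ of
\begin{equation}\label{de}
\frac{2g'(x)}{g(x)+\delta}+\frac{\varphi'(x)}{\varphi(x)}+\frac{\psi'(x)}{\psi(x)}=0,\qquad 0<x<\min\{1.2,\pi/\vr\},
\end{equation}
where $\pi/0:=\infty$. This root exists and is unique by Lemma \ref{cube}. We begin with two lemmas, which together cover all frequencies.

\begin{lem}\label{low}
If $0\leq\vr\leq20$, then $d_e\one$ is the unique optimal design.
\end{lem}

\begin{lem}\label{structure}
If $\vr\geq20$, then an optimal design exists. In every optimal design at least one third of the gaps lie in $(2.32/\vr,\pi/\vr)$, and these gaps are equal. The other gaps, if any, lie in $(9/\vr,1.12)$.
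\end{lem}

We call the two kinds of gaps {\em short\/} and {\em long}. The main result says that long gaps appear at a single critical value of $\vr$ and remain present from then on.

\begin{thm}\label{main}
In model \eqref{model} a D-optimal $n$-point design for $(m_1,m_2,\lambda,\omega)$ exists for every $n\geq3$ and all parameter values. There is a number $\vr_n$, depending only on $n$, with the following properties.
\begin{itemize}
\item[a)] For $\vr<\vr_n$ the equidistant design $d_e\one$ is the unique optimal design.
\item[b)] For $\vr=\vr_n$ both $d_e\one$ and a non-equidistant design are optimal.
\item[c)] For $\vr>\vr_n$ no equidistant design is optimal.
\end{itemize}
Moreover, $20<\vr_n<60$ for all $n\geq3$, and $20<\vr_n<23$ for $n>100$.
\end{thm}

In particular, the constant $20$ in Lemma \ref{low} cannot be replaced by $23$. The worked examples of Baran {\em et al.\/} (2018) have $\vr=1$ and $\vr=4$, well below the threshold.

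\begin{ex}
For $n=3$ and $\vr=60$ every equidistant design has $\D<1211$, whereas the gaps $0.04$ and $3\pi/20$ give $\D>1229$ (see Section \ref{pmain}).
\end{ex}

\subsection{Optimal designs for high frequencies}

For large $\vr$, gaps of order $1/\vr$ carry almost all the information on $m$, and gaps of order one carry almost all the information on $\omega$. The balance between them is governed by
\[
F(p,y):=p^2(1-p)\big(p+(1-p)\varphi(y)\big)\psi(y),\qquad 0<p<1,\quad y>0,
\]
where $p$ is the proportion of short gaps and $y$ is the length of the long ones. We show in Section \ref{phigh} that $F(p,\cdot)$ has a unique maximum point $y(p)$, and that $F$ has a unique maximum point $(p^*,y^*)$. Numerically $p^*\approx0.705$ and $y^*\approx0.722$. Put $F_n:=\max_{0<k<N}F\big(k/N,y(k/N)\big)$, where $k$ is an integer, and
\[
c_1:=\max_{u>0}\frac{1-\cos u}{u}\approx0.7246,\qquad c_2:=\max_{u>0}\frac{(1-\cos u)^2}{u}\approx1.3473 .
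\]
Both maxima are attained in $(0,\pi)$, the first one only at the root $u_1\approx2.3311$ of $\tan(u/2)=u$.

\begin{thm}\label{high}
\begin{itemize}
\item[a)] There is an absolute constant $\bar\vr$ such that for $\vr\geq\bar\vr$ and $n\geq3$ every optimal design has at most three distinct gap lengths.
\item[b)] Let $k$ be the number of short gaps of an optimal design. As $\vr\to\infty$, uniformly in $n$ and in the optimal design, the short gaps equal $(u_1+o(1))/\vr$, the long gaps equal $y(k/N)+o(1)$, and
\[
\D=N^4c_1^2\vr^2\big(F_n+O(1/\vr)\big).
\]
For fixed $n$ and large $\vr$, the number $k$ is $\lfloor Np^*\rfloor$ or $\lceil Np^*\rceil$.
\item[c)] Uniformly in $n$, the D-efficiency of the best equidistant design is
\[
\left(\frac{\max_x\D(x\one)}{\max_{\bd}\D(\bd)}\right)^{1/4}=\left(\frac{c_2}{c_1^2F_n\,\vr}\right)^{1/4}\big(1+O(1/\vr)\big).
\]
\item[d)] For every sufficiently large $R$ and all $n\geq n_0(R)$ there is a $\vr\in[R,2R]$ for which some optimal design has exactly three distinct gap lengths.
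\end{itemize}
\end{thm}

For large $n$ and $\vr$, therefore, about $70\%$ of the gaps are short, and the efficiency in c) is about $2.82\,\vr^{-1/4}$. We have not made $\bar\vr$ explicit. Between $\vr_n$ and $\bar\vr$ our description of the optimal designs is that of Lemma \ref{structure}.

\section{Application}

In model \eqref{chandler} time is measured in years and $\nu=2\pi$. A Chandler period of about $435$ days gives $|\omega-\nu|\approx1$. Baran {\em et al.\/} (2018, Section 4) quote two historical estimates of the damping, $\widehat\lambda=0.3$ and $\widehat\lambda=0.01$. They correspond to $\vr\approx3.4$ and $\vr\approx100$, so they lie on opposite sides of the threshold for every $n\geq3$. Under the first the optimal design is equidistant, and under the second it never is.

As a numerical illustration take $\vr=100$ and $n=5$. The best equidistant design has $d_e\approx0.0277$ and $\D\approx3.29\cdot10^4$. Three gaps of length $0.024$ and one of length $0.21\pi$ give $\D\approx6.61\cdot10^4$, which doubles the determinant. Note that the criterion fixes the number of observations but not the duration of the experiment, and that the designs depend on prior values of $\lambda$ and $\omega$.

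\appendix
\section{Appendix}

The decimal bounds below come from evaluating elementary functions at the stated points.

\subsection{Auxiliary results}

The functions $g,\varphi,\psi$ extend continuously to $[0,\infty]$, with values $0,1,0$ at $0$ and $1,0,0$ at $\infty$. Hence $\D$ attains its maximum on $[0,\infty]^N$. In the proofs ``optimal'' refers to this maximum, and existence follows once zero and infinite gaps are excluded.

Put $z:=\pi/\vr$ and $v=v(x):=\tanh(x/2)$. A dot denotes differentiation in $v$, so that $\dot f=(1+\cosh x)f'$ and $v\dot f=f'\sinh x$. We have
\begin{equation}\label{env}
g(x)=\frac1v-\Big(\frac1v-v\Big)\cos^2\frac{\vr x}2\leq\frac1v,
\end{equation}
with equality at the odd multiples of $z$. Further, $\chi:=\varphi+\psi=x^2/\sinh^2x$. With $L(x):=\coth x-1/x$,
\[
\frac{x\varphi'}{\varphi}=-\alpha,\qquad \frac{x\psi'}{\psi}=1-\beta,\qquad\text{where}\quad \alpha:=x(1+2L-\tanh x),\quad \beta:=x(1+L).
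\]
The Langevin function $L$ is increasing and concave, with $L(0)=0$ and $L'(0)=1/3$. Thus $L\leq x/3$ and $0\leq(xL)'\leq2x/3$. Also $L\geq0.3x$ on $(0,1.12]$, since $L(1.12)>0.345$. We use the following consequences freely.
\begin{itemize}
\item The function $\varphi$ decreases. The function $\psi$ increases up to $x_\psi\approx0.7968$ and then decreases, and $\psi\leq\min\{x,0.324\}$. Further, $1\leq\beta'\leq1+2x/3$.
\item On $(0,0.6]$ the ratio $\alpha/x$ decreases from $1$, since $\cosh^{-2}x>2/3$. So $\alpha\leq x$, $\alpha'\leq1$ and $\varphi\geq\e^{-x}$ there. On the same interval $(\alpha+\beta)'\geq2-2x>0$.
\item On $(0,1.12]$ we have $\alpha/x\geq1+0.6x-\tanh x>0.81$ (the minimum is at $\tanh^2x=0.4$) and $\varphi>0.37$. As $\psi(1.12)>0.298$,
\begin{equation}\label{almost}
\psi(y)\geq0.9\,\psi(x)\qquad\text{for}\quad x\leq y\leq1.12 .
\end{equation}
\end{itemize}
As in Baran {\em et al.\/} (2018, Section A.2), write $g'=r/\sinh^2x$. With $u=\vr x$,
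\begin{equation}\label{r}
r=\cosh x\cos u+\vr\sinh x\sin u-1,\qquad r'=(1+\vr^2)\sinh x\cos u,
\end{equation}
and consequently
\begin{equation}\label{gpp}
g''=(1+\vr^2)\frac{\cos u}{\sinh x}-2g'\coth x.
\end{equation}
For $0<u<\pi$ we also have
\begin{equation}\label{mediant}
\frac{xg'}{g}=\frac{x\sinh x+u\sin u}{(\cosh x-1)+(1-\cos u)}-x\coth x\geq u\cot\frac u2-x\coth x,
\end{equation}
because the fraction is a mediant of $x\coth(x/2)\geq2$ and $u\cot(u/2)\leq2$. Finally, for $0<\tau<1$ let
\begin{equation}\label{P}
P:=\psi+\tau\varphi=(1-\tau)\psi+\tau\chi,\qquad J:=1-\beta-\tau\alpha\coth x,\qquad\text{so that}\quad v^2\dot P=vx\e^{-x}J.
\end{equation}
With $\tau=\Psi/\Phi$ one has $\partial\log(\Phi\Psi)/\partial d_j=P'(d_j)/\Psi$.

\begin{lem}\label{shape}
\begin{itemize}
\item[i)] On $[0,z]$ the function $g$ is concave in $v$. For $\vr>0$ it is strictly concave there, and it has a unique global maximum point $d^*$, which lies in $(0,z)$.
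\item[ii)] Let $f$ be $\chi$ or $\psi$, regarded as a function of $v\in[0,1]$, and let $0<x\leq1.2$. Then $\ddot f(x)<0$, and the tangent at $v(x)$ lies strictly above $f$ at all other points of $[0,1]$.
\end{itemize}
\end{lem}

\noindent{\em Proof.} i) By \eqref{r}, $\dot g=r/(\cosh x-1)$ is $1+\vr^2$ times the average of $\cos\vr y$ over $[0,x]$ with weight $\sinh y$. For $\vr>0$ this average strictly decreases on $(0,z]$, from $1$ to a negative value. For $y\geq z$, \eqref{env} gives $g(y)\leq g(z)$. For $\vr=0$ simply $g=v$.

ii) The sign of $\ddot f$ is that of $f''+vf'$. Differentiation gives
\begin{align*}
\frac{x^2\sinh^2x}{2\chi}(\chi''+v\chi')&=\sinh^2x-x(3\cosh x+1)\sinh x+x^2(\cosh^2x+\cosh x+1)\\
&=\sum_{j\geq4,\ j\text{ even}}\big(2^{j-3}(j^2-7j+4)+j(j-2)\big)\frac{x^j}{j!},\\
\frac{x^2(\e^x-1)^2}{2\psi}(\psi''+v\psi')&=(1-3x+x^2)\e^{2x}+(4x-2)\e^x+1-x\\
&=\sum_{j\geq3}\big(2^{j-2}(j^2-7j+4)+4j-2\big)\frac{x^j}{j!}.
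\end{align*}
The coefficients are negative for $j=4$ in the first series and for $3\leq j\leq6$ in the second, and all later ones are positive. So each series has a single positive zero, and $\ddot f$ is negative before it and positive after it.

The tangent at $v(x)$ takes the value $\Lambda(x)=f(x)+(1+\e^{-x})f'(x)$ at $v=1$. Since $\dot\Lambda=(1-v)\ddot f$ and $\Lambda(\infty)=0$, the function $\Lambda$ decreases on the concave part and is negative from the inflection point on. At $x=1.2$ we have $\chi'/\chi>-0.74$, $\psi'/\psi>-0.54$ and $1+\e^{-x}<1.31$, so $\Lambda(1.2)>0$. Hence $\ddot f<0$ and $\Lambda>0$ on $(0,1.2]$. The tangent at such a point lies above $f$ on the concave part and at $v=1$, and therefore on the convex part as well. \proofend

\medskip
Define
\[
G(x):=-\frac{xg'(x)}{g(x)+\delta},\qquad B:=2G+\alpha+\beta,\qquad\text{so that}\quad x\frac{\mathrm d}{{\mathrm d}x}\log\D(x\one)=1-B(x).
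\]

\begin{lem}\label{cube}
Let $b:=\min\{1.2,z\}$.
\begin{itemize}
\item[i)] In an optimal design all gaps lying in $[0,b]$ are equal.
\item[ii)] On $(0,b]$, $\log\D(x\one)$ is strictly concave in $v$. Equation \eqref{de} has a unique root $d_e$, with $B<1$ on $(0,d_e)$ and $B>1$ on $(d_e,b]$. The design $d_e\one$ is the unique maximum point of $\D$ on $[0,b]^N$.
\item[iii)] If $z\leq1.2$, then $d_e\one$ is the best of all equidistant designs.
\end{itemize}
\end{lem}

\noindent{\em Proof.} Let $X:=\Phi+\Psi=\sum_j\chi(d_j)$. On the convex cone $0<\Psi<X/2$ the function $\log(\Phi\Psi)=\log(X-\Psi)+\log\Psi$ is concave and strictly increasing in both $X$ and $\Psi$. By Lemma \ref{shape}, where $\log\D$ is finite it is thus strictly concave in the variables $v(d_j)$ of any group of gaps ranging over $[0,b]$. It is also symmetric in them, so averaging unequal values increases it. (Concavity and symmetry are used in this way for prediction criteria by Baldi Antognini and Zagoraiou, 2010.) This proves i), and for ii) it remains to check that $B(b)>1$.

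If $b=1.2$, concavity gives $\dot g\leq g/v$. So at $x=1.2$ we get $B\geq\alpha+\beta-2x/\sinh x>2.71-1.60>1$. For $b=z$, note that for all $x>0$
\[
x\frac{\mathrm d}{{\mathrm d}x}\log\big((1/v+\delta)^2\varphi\psi\big)=1-\alpha-\beta-\frac{2x}{(1+\delta v)\sinh x}<0,
\]
because $\beta\geq x$ and $x/\sinh x\geq1-x$. As $g$ touches $1/v$ at $z$, this gives $B(z)>1$. Together with \eqref{env} it also gives $\D(x\one)<\D(z\one)$ for $x>z$, which is iii). \proofend

\subsection{Proof of Lemma \ref{low}}

We use the sufficiency argument of the equivalence theorem (Kiefer and Wolfowitz, 1960), with gaps in place of design points. Put $x:=d_e$, $a:=2/(g(x)+\delta)$, $\tau:=\tanh x$ and
\[
s(y):=a\big(g(y)+\delta\big)+\frac{\varphi(y)}{\varphi(x)}+\frac{\psi(y)}{\psi(x)}=a\big(g(y)+\delta\big)+\frac{P(y)}{\psi(x)}.
\]
Then $s(x)=4$ and $s'(x)=0$. The inequality of arithmetic and geometric means gives
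\[
\big(\D(\bd)/\D(x\one)\big)^{1/4}\leq\frac1{4N}\sum_{j=1}^Ns(d_j),
\]
so it suffices to show that $s(y)<4$ for $y\neq x$. For $y\leq z$ this follows from Lemma \ref{shape}, since $s$ lies strictly below its horizontal tangent at $x$.

From now on $v=v(y)$. By \eqref{env}, $s\leq\bar s:=a(1/v+\delta)+P/\psi(x)$. We have $\bar s(z)=s(z)<4$, and $\bar s$ decreases on $[0.8,\infty]$. If the claim failed, $\bar s$ would therefore have a local maximum at some $y\in(z,0.8]$ with $\bar s(y)\geq4$. At this point
\begin{equation}\label{critbar}
a\psi(x)=v^2\dot P(y).
\end{equation}

{\em Step 1: $x<0.205$.} Suppose that $0.205\leq x<0.8$. By \eqref{env} and $\delta\leq1/2$, the left side of \eqref{critbar} is at least $2\psi(0.205)/(\coth0.1025+0.5)>0.0322$. By \eqref{P} and $\dot\chi<0$, the right side is at most
\[
(1-\tau)v^2\dot\psi(y)\leq0.8\cdot\tfrac12y^2\e^{-y}(1-y)<0.032,
\]
the middle expression being largest at $y=2-\sqrt2$. This is a contradiction.

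{\em Step 2: $x>0.133$ and $g(x)\geq1.85/x$.} Now $2G(x)=1-\alpha(x)-\beta(x)>0$, so $G(x)\leq-xg'(x)/g(x)$. For $u=\vr x<\pi$, inequality \eqref{mediant} yields
\[
u\cot(u/2)\leq\tfrac12+x+\tfrac12x\big(5L(x)-\tanh x\big)\leq\tfrac12+x+0.35x^2<0.72 .
\]
The left side decreases in $u$, and $2.6\cot1.3>0.721$. Hence $u>2.6$ and $g(x)\geq(\cosh x+0.8568)/\sinh x\geq1.85/x$. If $x\leq0.133$, then $u\leq2.66$ and $u\cot(u/2)>0.65$, whereas $\frac12+x+0.35x^2<0.64$.

{\em Step 3: $y>0.38$.} On $(0,0.38]$ the logarithmic derivative of $vy\e^{-y}$ is $1/\sinh y+1/y-1>4.2$. Using $\tau<0.205$ and $\alpha\coth y=(1+yL)\,\alpha/y$, we get on the same interval
\[
J\geq1-y-y^2/3-\tau(1+y^2/3)>0.35,\qquad J'\geq-1-2(1+\tau)y/3>-1.31 .
\]
Since $4.2\cdot0.35>1.31$, the function $v^2\dot P$ has a positive derivative there. So a root of \eqref{critbar} in $(0,0.38]$ is a strict local minimum of $\bar s$.

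{\em Step 4.} It remains to show that $\bar s<4$ for $0.187\leq v\leq0.38$, a range which covers $0.38\leq y\leq0.8$. By Lemma \ref{shape}, $P$ is bounded by its tangent in $v$ at $y=0.58$. The resulting bound on $\bar s$ is convex in $v$, so only the two endpoints have to be checked. At $y=0.58$,
\[
v\approx0.28213,\quad \varphi\approx0.58780,\quad \dot\varphi\approx-1.09284,\quad \psi\approx0.30722,\quad \dot\psi\approx0.35716 .
\]
Since $1/v<1.85/x$ and $\delta\leq1/2$, Step 2 gives
\[
a(1/v+\delta)\leq\frac{2(1/v+0.5)}{1.85/x+0.5}\leq1.045\,x\,(1/v+0.5).
\]
Hence the values of the bound at $v=0.187$ and $v=0.38$ are at most
\[
5.85\cdot1.045\,x+0.692\,\e^x+\frac{0.274}{\psi(x)}\qquad\text{and}\qquad 3.14\cdot1.045\,x+0.481\,\e^x+\frac{0.343}{\psi(x)}.
\]
Both expressions are convex in $x$, because $1/\psi(x)=(\e^{2x}-1)/(2x^2)$. They are below $3.97$ at $x=0.133$ and below $3.76$ at $x=0.205$. Thus $\bar s(y)<4$, a contradiction. \proofend

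\subsection{Proof of Lemma \ref{structure}}\label{pstructure}

Now $z<0.1571$. By \eqref{mediant} and $2.32\cot1.16>1.01$ we have $g'(2.32/\vr)>0$. Therefore
\begin{equation}\label{dstar}
2.32/\vr<d^*<z,\qquad 0.72\vr<g(2.33/\vr)\leq g(d^*)\leq1/v(d^*)<0.8631\vr .
\end{equation}
Let $\bd\in[0,\infty]^N$ be optimal.

{\em Step 1: all gaps lie in $[d^*,1.12)$.} The first odd multiple of $z$ beyond $0.8$ is smaller than $1.12$. By \eqref{env}, reducing a larger gap to this value increases $Q$, $\Phi$ and $\Psi$. If all gaps are below $1.12$, then $\tau=\Psi/\Phi\leq\tanh1.12<0.808$, so
\[
J(y)\geq1-y-y^2/3-0.808(1+y^2/3)>0\qquad\text{for}\quad 0<y\leq z.
\]
Hence raising a gap from below $d^*$ to $d^*$ increases both $Q$ and $\Phi\Psi$. This proves the claim and the existence of an optimal design. In particular $\bd$ is a critical point of $\D$.

{\em Step 2: no gap lies in $[z,3z/2]$.} Let $y$ be a gap. Concavity gives $\dot\psi(y)\leq\psi(d^*)/v(d^*)$. Also $\Psi\geq N\psi(d^*)$ and $Q\leq N(g(d^*)+\delta)$. Stationarity and \eqref{dstar} thus yield
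\[
-\dot g(y)=\frac{Q\dot P(y)}{2\Psi}\leq\frac{Q\dot\psi(y)}{2\Psi}\leq\frac{g(d^*)+\delta}{2v(d^*)}<0.385\vr^2 .
\]
The function $1-\cos u-u\sin u-0.2u^2$ has derivative $-u(\cos u+0.4)$. On $[\pi,3\pi/2]$ it therefore first increases and then decreases, and it is positive at both ends. If $u=\vr y$ were in this interval, \eqref{r} would give the contradiction
\[
-\dot g(y)=\frac{-r(y)}{\cosh y-1}\geq\frac{1-\cos u-u\sin u}{0.503y^2}>0.39\vr^2 .
\]

{\em Step 3: some gap is below $z$.} Otherwise let $y_0>z$ be the smallest gap. Replace it by $y\in[z,y_0]$, and replace its contribution to $Q$ by $1/v$, where $v=v(y)$. By \eqref{env}, \eqref{almost} and $\dot\psi\leq\psi/v$, the derivative in $v$ of the logarithm of the modified criterion is at most
\[
-\frac2{Nv(1+\delta v)}+\frac1{0.9Nv}<0 .
\]
The modified criterion is at least $\D(\bd)$ at $y_0$, and it equals the true criterion at $z$. This contradicts optimality.

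By Lemma \ref{cube} the gaps below $z$ are equal. Let $k\geq1$ be their number, and call the other $\ell=N-k$ gaps long.

{\em Step 4: $k\geq N/3$.} On $[3z/2,5z/2]$ we have $\cos\vr y\geq0$, so
\begin{equation}\label{trough}
g(y)\leq\coth y\leq\coth(3z/2)=g(3z).
\end{equation}
With \eqref{env} and \eqref{dstar} this shows that every long gap satisfies
\begin{equation}\label{glong}
g(y)\leq\coth(5z/4)<0.259\vr<0.36\,g(d^*).
\end{equation}
Suppose that $\ell\geq2k+1$. Then $\ell\geq3$ and $Q\leq1+(k+0.36\ell)g(d^*)\leq0.86\,\ell\,g(d^*)$. Replace the long gap with the smallest value of $\psi$ by $d^*$. This multiplies $\D$ by at least $(1+0.74/\ell)^2(1-1/\ell)$. As a function of $1/\ell$ this factor is log-concave, equals $1$ at $0$ and exceeds $1.03$ at $1/3$. So it exceeds $1$, a contradiction.

{\em Step 5: long gaps exceed $9/\vr$.} We have $\psi-0.48\varphi<-0.27$ on $(0,0.1571]$, and $\psi-0.48\varphi\leq0.324(1-0.48\coth1.12)<0.135$ on $(0,1.12]$. Hence $\tau<0.48$ for every design in $(0,1.12]^N$ with at least $N/3$ gaps below $z$. For such $\tau$ we get $J(0.4713)>0.455-0.48\cdot0.934>0$. By concavity, $P'>0$ on $(0,0.4713]$, an interval which contains $(0,3z]$.

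Consequently, moving a long gap $y<3z$ to any $y'\in(y,3z]$ increases $\Phi\Psi$, and optimality forces $g(y)>g(y')$. By \eqref{trough} this excludes $y\in[3z/2,5z/2]$. On $[5z/2,9/\vr]$ the function $r$ decreases, and $r(9/\vr)\geq9\sin9-\cosh0.45-1>0$. So $g'>0$ on this interval, which is excluded as well. \proofend

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Existence follows from Lemmas \ref{low} and \ref{structure}. To compare different frequencies we keep the phases $u_j=\vr d_j$ fixed and vary $\vr$. Let $T(\bd):=1+\vr\,\partial_\vr\log\D$, with the derivative taken at fixed phases. Under $\vr\,\partial_\vr$ the functions $g,\varphi,\psi$ become $gx\coth x-x$, $\alpha\varphi$ and $(\beta-1)\psi$. Therefore
\begin{equation}\label{T}
T(\bd)=\sum_{j=1}^N\Big(2\eta\,\frac{g+\delta}{Q}+\alpha\,\frac{\varphi}{\Phi}+\beta\,\frac{\psi}{\Psi}\Big)(d_j),\qquad \eta(x):=\frac{g(x)\,x\coth x-x}{g(x)+\delta}.
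\end{equation}
Each of the three families of weights in \eqref{T} sums to one. In particular $T(x\one)=H(x)$, where $H:=2\eta+\alpha+\beta$.

\begin{lem}\label{cross}
If $\vr\geq20$ and $\bd$ is a non-equidistant optimal design, then $T(\bd)>T(d_e\one)$.
\end{lem}

\noindent{\em Proof.} Let $x\in[d^*,z)$ be the common value of the $k$ short gaps, and let $\sum'$ denote summation over the long gaps $y$. There is at least one long gap, and $x<z<0.35y$ for each of them. Put $w:=\sum'\psi(y)/\Psi$.

{\em Step 1: comparison of $H(x)$ and $H(d_e)$.} Let $\xi\in[d^*,z]$ and $u=\vr\xi$. Then $u\geq2.32$, $\cos u\leq-0.68$ and $G(\xi)\geq0$. By \eqref{gpp},
\[
\xi G'=G^2-(2\xi\coth\xi-1)G+\frac{(1+\vr^2)\xi^2|\cos u|}{\cosh\xi+\delta\sinh\xi+|\cos u|}\geq-0.26+0.38u^2,
\]
where we used $2\xi\coth\xi-1<1.017$ and $\cosh\xi+\delta\sinh\xi<1.092$. Hence $B'\geq2G'\geq1.53\vr$ on $[d^*,z]$. Next,
\[
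\eta(\xi)=\xi\coth\xi-\frac{\xi+\delta\xi\coth\xi}{g(\xi)+\delta},
\]
and the last fraction increases on $[d^*,z]$. So $\eta'\leq2\xi/3$ and $H'\leq2+2\xi<2.32$ there.

Stationarity at a short gap reads
\[
2G(x)\,\frac{k(g(x)+\delta)}{Q}+\alpha(x)\,\frac{k\varphi(x)}{\Phi}=\big(1-\beta(x)\big)(1-w).
\]
A long gap has smaller $g$, smaller $\varphi$ and larger $\psi$ than a short one. Thus both fractions lie in $[k/N,1]$, and $1-w\leq k/N$. It follows that $(1-\beta)(1-w)\leq2G+\alpha\leq1-\beta$ at $x$, whence $1-w\leq B(x)\leq1$. By Lemma \ref{cube} and the bound on $B'$ we get $0\leq d_e-x\leq w/(1.53\vr)$. Since $y>9/\vr$,
\begin{equation}\label{shift}
H(d_e)-H(x)\leq\frac{2.32\,w}{1.53\,\vr}\leq0.17\sum\nolimits'\frac{y\psi(y)}{\Psi}.
\end{equation}

{\em Step 2: comparison of $T(\bd)$ and $H(x)$.} We need two lower bounds on $Q$. First, $Q>g(x)\geq g(z)>2/z$. Second, $\varphi$, $\psi/v$ and $1/v$ decrease on $(0,0.1571]$, so
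\[
\D(\bd)\geq\D(z\one)\geq N^4\,\frac{\varphi\psi}{v^2}(0.1571)>18.6N^4 .
\]
The product $\Phi\Psi$ is largest for the equidistant design with gap $d^\circ\approx0.4930$, the root of $\alpha+\beta=1$ (Baran {\em et al.}, 2018, Theorem 3.5c; on $[0,1.2]^N$ this also follows from the concavity argument of Lemma \ref{cube}). This gives $\Phi\Psi<0.184N^2$, and so $Q>10N$.

By \eqref{T},
\[
T(\bd)-H(x)=\sum\nolimits'\Big(2\big(\eta(y)-\eta(x)\big)\frac{g(y)+\delta}{Q}+\big(\alpha(y)-\alpha(x)\big)\frac{\varphi(y)}{\Phi}+\big(\beta(y)-\beta(x)\big)\frac{\psi(y)}{\Psi}\Big).
\]
At any point $\xi$ we have $(g+\delta)(\eta-1)=\xi(gL-1)-\delta$. As $g(x)L(x)\leq x/(3v(x))<1$, this shows that $\eta(x)<1$, and that the first term is at least
\[
-2(y+\delta)/Q\geq-(0.2y+z)/N\geq-0.55\,y/N.
\]
Since $\Phi\leq N$, the second term is at least $(0.81-0.35)\cdot0.37\,y/N\geq0.17\,y/N$. The third is at least $0.65\,y\psi(y)/\Psi$. Together with \eqref{shift} this yields
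\begin{equation}\label{last}
T(\bd)-H(d_e)\geq0.48\sum\nolimits'\frac{y\psi(y)}{\Psi}-\frac{0.38}N\sum\nolimits'y .
\end{equation}
The function $\widehat\psi(\xi):=\min_{[\xi,1.12]}\psi$ is nondecreasing, and $0.9\psi\leq\widehat\psi\leq\psi$ by \eqref{almost}. Apply Chebyshev's sum inequality to $\widehat\psi(d_j)$ and to the sequence which equals $d_j$ for long gaps and $0$ for short ones. It gives $\sum'y\psi(y)/\Psi\geq0.9\sum'y/N$. As $0.48\cdot0.9>0.38$, the right side of \eqref{last} is positive. \proofend

\medskip
{\em Two frequencies at which $d_e\one$ is not optimal.} Replacing one gap of $d_e\one$ by $y$ multiplies $\D$ by at least
\begin{equation}\label{factor}
(1-A_1\delta)^2(1-A_2\delta)(1+A_3\delta),
\end{equation}
whenever $A_1,A_2\in[0,1]$ and $A_3\geq0$ satisfy
\[
A_1\geq1-g(y)/g(d_e),\qquad A_2\geq1-\varphi(y)/\varphi(d_e),\qquad A_3\leq\psi(y)/\psi(d_e)-1.
\]
For fixed $A_1,A_2,A_3$ the factor is log-concave in $\delta$ and equals $1$ at $\delta=0$. If it exceeds $1$ at $\delta_0$, it does so on all of $(0,\delta_0]$.

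Let $\vr=60$ and $y=9z=3\pi/20$. Then $g(y)>4.322$, $\varphi(y)>0.645$ and $\psi(y)>0.283$. Also $g(d_e)<51.8$ by \eqref{dstar}, $\varphi(d_e)<1$ and $\psi(d_e)<\psi(z)<0.05$. We may take $(A_1,A_2,A_3)=(0.917,0.355,4.66)$, for which \eqref{factor} exceeds $1.08$ at $\delta=1/3$. This covers $N\geq3$.

For $\vr=60$, $N=2$ and $x=2.75/60$ one finds $\D(x\one)<1208.5$ and $0<1-B(x)<0.011$. Since $v(d_e)<1.15\,v(x)$, concavity in $v$ gives $\D(d_e\one)<1208.5\,\e^{0.0017}<1211$. On the other hand, the design $(0.04,y)$ has $Q>48.76$, $\Phi>1.6066$ and $\Psi>0.3219$, so its criterion exceeds $1229$.

Let $\vr=23$ and $N\geq100$. Then $G(2.68/23)>0$, $B(2.68/23)<0.98$ and $B(2.70/23)>1.02$, so $d^*<2.68/23<d_e<2.70/23$. By monotonicity, $g(d_e)<16.29$, $\varphi(d_e)<0.8921$ and $\psi(d_e)<0.1042$. For $y=5z$ we have $g(y)>3.041$, $\varphi(y)>0.5384$ and $\psi(y)>0.3195$. We may take $(A_1,A_2,A_3)=(0.814,0.397,2.066)$, for which \eqref{factor} exceeds $1.0001$ at $\delta=0.01$.

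\medskip
{\em The threshold.} Fix $R>60$ and regard $\D$ as a function of $\vr\in[20,R]$ and the phases. Both $\D$ and $\partial_\vr\D$ are jointly continuous, also where phases vanish. Let $E(\vr)$ be the maximum of $\D$ over the phases in $[0,\pi]^N$, which is attained only by $d_e\one$. Let $M(\vr)$ be its maximum over the phases in $[0,1.12R]^N$ with $\max_ju_j\geq\pi$. By Lemma \ref{structure} the optimal value is $\max\{E,M\}$, and an optimal design is non-equidistant exactly when it belongs to the second set.

We use the theorem of Danskin (1966). If a function and its derivative in a real parameter are jointly continuous, then its maximum over a fixed compact set is continuous and has one-sided derivatives, each of which equals the partial derivative at some maximum point. At a zero of $\log M-\log E$ all maximum points for $M$ are non-equidistant optimal designs. By Lemma \ref{cross}, both one-sided derivatives of $\log M-\log E$ are positive there. A continuous function which passes from negative to positive values at each of its zeros has at most one zero.

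Lemma \ref{low} gives $M(20)<E(20)$. We have shown that $M(60)>E(60)$, and that $M(23)>E(23)$ for $n>100$. So there is exactly one zero $\vr_n$, it obeys the stated bounds, and a)--c) hold for $\vr\leq R$. Since $R$ is arbitrary, the proof is complete. \proofend

\subsection{Proof of Theorem \ref{high}}\label{phigh}

We first consider $F$. Since $\partial_yF<0$ for $y\geq x_\psi$, only $y<x_\psi$ matters. By Lemma \ref{shape}, $p+(1-p)\chi(y)$ and $(1-p)\psi(y)$ are strictly concave in $v(y)$ there. They are also jointly concave in the variables $p$ and $(1-p)v(y)$, because the perspective of a concave function is concave. As in Lemma \ref{cube}, the same two properties follow for $\log F-2\log p$. So $y(p)$ is unique, hence continuous, and $F(p,y(p))$ is strictly log-concave. It tends to zero at both ends of $(0,1)$, so $p^*$ exists and is unique. The maximum defining $F_n$ can be attained only at $\lfloor Np^*\rfloor$ or $\lceil Np^*\rceil$. Taking $k=\lceil N/2\rceil$ shows that $\inf_nF_n>0$.

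Below, $\vr$ is large, $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are absolute. For $x\leq z$ and $u=\vr x$,
\begin{equation}\label{small}
g(x)=\vr\,\frac{1-\cos u}{u}+O(x),\qquad \varphi(x)=1+O(x),\qquad \psi(x)=x+O(x^2).
\end{equation}
Comparison with the designs having $k$ gaps $u_1/\vr$ and $N-k$ gaps $y(k/N)$ shows that an optimal design satisfies
\begin{equation}\label{lower}
\D\geq N^4c_1^2\vr^2\big(F_n-O(1/\vr)\big).
\end{equation}
Since $Q\leq N\vr$ and $\Phi,\Psi\leq N$, each of $Q/(N\vr)$, $\Phi/N$ and $\Psi/N$ lies in $[c,1]$.

\medskip
a) Replacing a long gap $y$ by $d^*$ cannot increase $\D$. By \eqref{glong} this means that $(1+c/N)^2(1-\psi(y)/\Psi)\leq1$. Hence $y\geq\psi(y)\geq c$, and $g=O(1)$ near the long gaps. Let $P$ correspond to $\tau=\Psi/\Phi$. A small displacement of one or two long gaps changes $\log\D$ by
\begin{equation}\label{change}
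\frac{2\Delta Q}{Q}+\frac{\Delta P}{\Psi}+O\Big(\frac{(\Delta Q/\vr)^2+(\Delta\Phi)^2+(\Delta\Psi)^2}{N^2}\Big),\qquad \Delta P:=\Delta\Psi+\tau\Delta\Phi,
\end{equation}
and this change cannot be positive. We apply this to three displacements.

First move a long gap $y$ by $\pm\vr^{-1/2}$. Then $\Delta Q=O(1)$, and \eqref{change} gives $P'(y)=O(\vr^{-1/2})$. By Lemma \ref{shape}, $\ddot P$ is negative and bounded away from zero on $[c,1.12]$, uniformly in $\tau$. So all long gaps lie in an interval of length $O(\vr^{-1/2})$, on which $P'=O(\vr^{-1/2})$ and $P''\leq-c$.

Next move $y$ to the nearest odd multiple $jz$ of $z$, and call $j$ the {\em index\/} of $y$. Then $\Delta P=O(\vr^{-3/2})$, and by \eqref{env}, $\Delta Q=(1/v-v)\cos^2(\vr y/2)+O(1/\vr)$. Hence
\begin{equation}\label{phase}
\cos^2(\vr y/2)=O(\vr^{-1/2}),\qquad \vr y=j\pi+O(\vr^{-1/4}).
\end{equation}
Between two gaps of the same index we have $g''<0$, by \eqref{gpp} and $g'=O(\vr)$. Both gaps are critical points of $2g/Q+P/\Psi$, which is strictly concave between them, so they coincide.

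Finally, suppose that the indices of two long gaps $y_1<y_2$ differ by at least $4$. Then $y_2-y_1\geq3z$. Replace these gaps by $y_1+2z$ and $y_2-2z$, and put $\theta:=2z(y_2-y_1-2z)$, so that $2z^2\leq\theta=O(1/\vr)$. For a smooth function $f$, the sum $f(y_1)+f(y_2)$ changes by $-\theta f''(\xi)$ for some $\xi\in[y_1,y_2]$. Thus $\Delta P\geq c\theta$, while $\Delta\Phi$ and $\Delta\Psi$ are $O(\theta)$. The cosine factors in \eqref{env} do not change, so \eqref{phase} gives $\Delta Q=O(\theta)+O(z\vr^{-1/2})=O(\theta\vr^{1/2})$. Hence \eqref{change} is at least $\big(c-O(\vr^{-1/2})\big)\theta/N>0$, a contradiction.

So the long gaps have at most two indices, and therefore at most two lengths. As the short gaps are equal, a) follows.

\medskip
b) Let $x$ be the short gap, $y$ the mean of the long gaps and $p=k/N$. The long gaps are within $O(\vr^{-1/2})$ of $y$. Taylor's formula and \eqref{small} give
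\[
\frac QN=p\,g(x)+O(1),\qquad \frac\Phi N=p+(1-p)\varphi(y)+O(1/\vr),\qquad \frac\Psi N=(1-p)\psi(y)+O(1/\vr).
\]
So $\D=N^4\big(g(x)^2F(p,y)+O(\vr)\big)$, where $g(x)\leq c_1\vr+O(1)$ and $F(p,y)\leq F(p,y(p))\leq F_n$. Comparison with \eqref{lower} yields the formula for $\D$, together with $g(x)=c_1\vr+O(1)$ and $F(p,y)=F_n+O(1/\vr)$. In particular $p$ stays in a compact subset of $(0,1)$. Compactness and the uniqueness of the maximum points now give $\vr x\to u_1$ and $y-y(p)\to0$, uniformly. For fixed $n$ there are finitely many possible values of $k$, so for large $\vr$ the number $k$ attains the maximum defining $F_n$.

\medskip
c) By Lemma \ref{cube}, the best equidistant design has its gap in $(0,z)$. On this interval \eqref{small} gives $\D(x\one)=N^4\big(\vr(1-\cos u)^2/u+O(1)\big)$. Hence $\max_x\D(x\one)=N^4\big(c_2\vr+O(1)\big)$, and c) follows from b).

\medskip
d) As $n\to\infty$, $F_n\to F(p^*,y^*)$. By the proof of b), for large $R$ and $n$ all long gaps of optimal designs with $\vr\geq R$ lie in a prescribed small closed neighbourhood of $y^*$, which we take inside $(0,x_\psi)$.

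Suppose that for infinitely many $n$ every optimal design with $\vr\in[R,2R]$ has only one long length, and hence one index. For such $n$ let $S_j$ be the set of $\vr\in[R,2R]$ admitting an optimal design of index $j$. These sets are closed, by \eqref{phase} and because limits of optimal designs are optimal. Finitely many of them cover $[R,2R]$. None contains both endpoints, since $j\pi/\vr$ is close to $y^*$. By connectedness two of them meet. So for some $\vr$ there are two optimal designs with short gaps $x_1,x_2$, proportions $p_1,p_2$ and long gaps $y_1,y_2$, where $|y_1-y_2|\geq\pi/(2R)$.

Let $n\to\infty$ along a subsequence on which $\vr$ and these six numbers converge, and keep the same letters for the limits. Taking half of the gaps of each kind from each design averages the two vectors $(Q,\Phi,\Psi)/N$, up to a rounding error which tends to zero. Since $2\log Q+\log\Phi+\log\Psi$ is strictly concave, optimality forces the two vectors to have the same limit $(\bar Q,\bar\Phi,\bar\Psi)$. Then $x_1$ and $x_2$ are critical points of $2g/\bar Q+\varphi/\bar\Phi+\psi/\bar\Psi$, which is strictly concave in $v$ on $[0,z]$. So $x_1=x_2=:x$, and
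\[
(1-p_1)\big(f(y_1)-f(x)\big)=(1-p_2)\big(f(y_2)-f(x)\big)\qquad\text{for}\quad f=\chi\ \text{ and }\ f=\psi .
\]
As $p_1,p_2<1$, the points of the curve $(\psi,\chi)$ at the distinct arguments $x,y_1,y_2\in(0,x_\psi)$ are collinear. But on $(0,x_\psi)$ the derivative $\dot\chi$ is negative and decreasing, and $\dot\psi$ is positive and decreasing. So ${\mathrm d}\chi/{\mathrm d}\psi$ strictly decreases, and no three points of this arc are collinear. This contradiction proves d). \proofend

\begin{thebibliography}{99}

\bibitem{aks} Arat\'o, M., Kolmogorov, A. N. and Sinay, Ya. G. (1962) Estimation of the parameters of a complex stationary Gaussian Markov process. {\em Dokl. Akad. Nauk SSSR\/} {\bf 146}, 747--750.

\bibitem{baz} Baldi Antognini, A. and Zagoraiou, M. (2010) Exact optimal designs for computer experiments via Kriging metamodelling. {\em J. Stat. Plan. Inference\/} {\bf 140}, 2607--2617.

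\bibitem{bs} Baran, S. and Stehl\'\i k, M. (2015) Optimal designs for parameters of shifted Ornstein-Uhlenbeck sheets measured on monotonic sets. {\em Statist. Probab. Lett.\/} {\bf 99}, 114--124. arXiv:1312.0099.

\bibitem{bss} Baran, S., Sz\'ak-Kocsis, Cs. and Stehl\'\i k, M. (2018) D-optimal designs for complex Ornstein-Uhlenbeck processes. {\em J. Stat. Plan. Inference\/} {\bf 197}, 93--106. arXiv:1704.05719.

\bibitem{danskin} Danskin, J. M. (1966) The theory of max-min, with applications. {\em SIAM J. Appl. Math.\/} {\bf 14}, 641--664.

\bibitem{kw} Kiefer, J. and Wolfowitz, J. (1960) The equivalence of two extremum problems. {\em Canad. J. Math.\/} {\bf 12}, 363--366.

\bibitem{ks} Kise\v l\'ak, J. and Stehl\'\i k, M. (2008) Equidistant and D-optimal designs for parameters of Ornstein-Uhlenbeck process. {\em Statist. Probab. Lett.\/} {\bf 78}, 1388--1396.

\bibitem{puk} Pukelsheim, F. (1993) {\em Optimal Design of Experiments.\/} Wiley, New York.

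\bibitem{sb} Sikolya, K. and Baran, S. (2018) On the optimal designs for the prediction of complex Ornstein-Uhlenbeck processes. arXiv:1808.03444.

\bibitem{zba} Zagoraiou, M. and Baldi Antognini, A. (2009) Optimal designs for parameter estimation of the Ornstein-Uhlenbeck process. {\em Appl. Stoch. Models Bus. Ind.\/} {\bf 25}, 583--600.

\end{thebibliography}

\end{document}
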